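\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\HH}{\mathcal H}

\title{A Short Solution of the Two-Ball Multi-Look Search Game\\with Three Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-look search-cost game with two balls, three boxes and
arbitrary positive inspection costs. Kleiner proved that its value is the
largest of three rational functions, each guaranteed by a restricted
product-form hiding distribution. His proof uses seven parameter regions
and sign certificates for $34$ mixing weights. We give a short,
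self-contained proof of the full theorem. A single explicit Searcher
strategy is optimal for all costs: it takes the two-box strategy for the
cheaper boxes and randomizes when the most expensive box is opened. One
weighted sum of its expected costs produces all three rational functions.
The three lower bounds follow from one counting argument.
\end{abstract}

\section{Introduction}
A Searcher who extracts hidden objects one at a time cannot discard a
location just because she has found something there. Suppose that two balls
lie in three boxes, and that each inspection costs an amount depending on
the box and yields at most one ball. After a success she must decide between
looking again and moving on. We ask for the smallest expected total cost
that she can guarantee against every placement.

Lidbetter and Lin~\cite{ll} introduced this game, as a multi-look version of
the game in~\cite{lidbetter2013}; related box-search games are reviewed
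in~\cite{review}. They settled the cases of two boxes and of equal costs,
and conjectured that optimal hiding probabilities are always proportional,
on their support, to products of the costs. Kleiner~\cite{kleiner} solved
the case of two balls and three boxes, showing that one of three nested
supports is optimal. When the smallest support is optimal, his Searcher
opens the most expensive box and then plays a known subgame. The other two
regimes take most of the work. He lists the $42$ opening-count profiles of
deterministic searches, divides these regimes into six branches, and gives
a mixture for each branch. A supplement of polynomial identities certifies
the signs of the $34$ weights.

We prove Kleiner's theorem by extending his first-regime strategy to all
costs. The danger in opening the most expensive box first is that both balls
may be elsewhere. We therefore postpone that box just often enough to bring
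the cost of those placements down to the claimed value. Two coin tosses then
balance the other three placements. A weighted sum of their costs does not
depend on the coins, and the required bound on this sum follows directly
from the definition of the three candidate values.

The theorem and the hiding distributions are from~\cite{kleiner}. Three
ingredients are from~\cite{ll}: the two-box strategy, the use of search
sequences, and the device, used there for the regret game, of putting one
box before or after a search of the others. Our counting argument is a
term-by-term form of the lower bound in their equalizing lemma. The new step
is the strategy of Section~\ref{sec:upper} and its analysis. Everything we
use is proved below.

\section{Model and search sequences}
The boxes $A,B,C$ cost $a\ge b\ge c>0$ per inspection. We name a placement
by the boxes holding its two balls, so the Hider chooses from
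\[
\HH=\{AA,AB,AC,BB,BC,CC\}.
\]
In~\cite{kleiner} these are written $200,110,101,020,011,002$. An inspection
\emph{succeeds}, and removes one ball, if the box is nonempty; otherwise it
\emph{fails}. The Searcher sees only these outcomes. A deterministic policy
chooses each inspection from the earlier outcomes, and a strategy is a
random choice of such a policy. The payoff is the total cost of recovering
both balls, or infinity if they are not both recovered. The Searcher
minimizes its expectation and the Hider maximizes it. We write $V(a,b,c)$
for the value.

To \emph{follow} a sequence such as $BCBAAC$ is to inspect the boxes in that
order, skipping any box at which an inspection has already failed, and
stopping at the second ball. For a real number $y$, put $y_+=\max\{y,0\}$.

\section{Value candidates and the main theorem}
Let $T_m$ be the sum of all monomials of degree $m$ in $a,b,c$. Give each
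placement $x$ the corresponding monomial $\pi(x)$ as its weight:
$\pi(AA)=a^2$, $\pi(AB)=ab$, and so on. The sets
\[
\HH_1=\{AA,AB,AC\},\qquad \HH_2=\HH\setminus\{CC\},\qquad \HH_3=\HH
\]
have total weights $aT_1$, $T_2-c^2$ and $T_2$. Let $h_n$ be the probability
distribution on $\HH_n$ proportional to $\pi$, and define
\[
V_1=a+\frac{T_2}{T_1},\qquad
V_2=\frac{2T_3-c^2(a+b+2c)}{T_2-c^2},\qquad
V_3=\frac{2T_3}{T_2}.
\]

\begin{theorem}[Kleiner~\cite{kleiner}]\label{thm:main}
For all $a\ge b\ge c>0$,
\[
V(a,b,c)=\max\{V_1,V_2,V_3\}.
\]
Each $h_n$ for which $V_n$ attains the maximum is optimal for the Hider, and
so is every convex combination of such distributions.
\end{theorem}

The candidates become simpler when we subtract $T_1=a+b+c$. In $T_1T_2$,
each cubic monomial occurs once for each distinct variable that it contains.
Hence $2T_3=T_1T_2+a^3+b^3+c^3-abc$, and the numbers $W_n=V_n-T_1$ are
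\[
W_1=\frac{a^2-bc}{T_1},\qquad
W_2=\frac{a^3+b^3-abc}{T_2-c^2},\qquad
W_3=\frac{a^3+b^3+c^3-abc}{T_2}.
\]
Put $W=\max\{W_1,W_2,W_3\}$. Each numerator is at most $a$ times its
denominator, and $W_3>0$, so $0<W\le a$. The inequalities $W_2\le W$ and
$W_3\le W$ can be written together as
\begin{equation}\label{eq:W}
a^3+b^3-abc+c^2(c-W)_+\le (T_2-c^2)W.
\end{equation}

\section{Lower bounds by counting inspections}
A deterministic policy treats two placements alike until an outcome
distinguishes them. This observation gives all three lower bounds.

\begin{lemma}\label{lem:lower}
For $n=1,2,3$, every Searcher strategy has expected cost at least $V_n$
against $h_n$.
\end{lemma}
\begin{proof}
It suffices to consider a deterministic policy that recovers both balls from
every placement in $\HH_n$. Let $N_i(x)$ be the number of times it inspects
box $i$ against $x\in\HH_n$. For distinct boxes $i,j,k$ we have
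$N_i(ii)\ge2$, $N_i(ij)\ge1$ and
\begin{equation}\label{eq:count}
N_j(ii)+N_i(ij)\ge2,\qquad N_j(ik)+N_k(ij)\ge1,
\end{equation}
whenever the placements involved lie in $\HH_n$. Indeed, if $N_j(ii)=0$,
then all outcomes against $ii$ before the second inspection of $i$ are the
same as against $ij$, so $N_i(ij)\ge2$; otherwise both terms of the first
sum are positive. Likewise, if $N_j(ik)=0$, then the search against $ik$
opens only $i$ before it first opens $k$. The outcomes up to that point are
the same against $ij$, so $N_k(ij)\ge1$. For $n\ge2$, the second inequality
shows that at most one of $N_A(BC),N_B(AC),N_C(AB)$ vanishes, so their sum
is at least $2$.

Now collect the terms of
\[
\sum_{x\in\HH_n}\pi(x)\bigl(aN_A(x)+bN_B(x)+cN_C(x)\bigr)
\]
by monomial. For example, $a^2b$ has coefficient $N_B(AA)+N_A(AB)$. The
preceding inequalities bound the coefficients from below as follows.
\[
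\begin{array}{ccccccc}
\toprule
n & a^3,\ a^2b,\ a^2c & ab^2,\ abc & b^3,\ b^2c & ac^2 & bc^2 & c^3\\
\midrule
1 & 2 & 1 & 0 & 1 & 0 & 0\\
2 & 2 & 2 & 2 & 1 & 1 & 0\\
3 & 2 & 2 & 2 & 2 & 2 & 2\\
\bottomrule
\end{array}
\]
The rows give $a(aT_1+T_2)$, $2T_3-c^2(a+b+2c)$ and $2T_3$. Dividing by the
total weight of $\HH_n$ gives $V_n$.
\end{proof}

\section{Upper bound in all three regimes}\label{sec:upper}
We start with the two-box strategy of Lidbetter and
Lin~\cite[Section~2.2]{ll} for $B$ and $C$. Put
\[
M=\max\Bigl\{\frac{b^3}{b^2+bc},\ \frac{b^3+c^3}{b^2+bc+c^2}\Bigr\},
\qquad M'=\min\{M,c\}.
\]
Then $0<M\le b$. By the definition of $M$, the larger of $b^3-b(b+c)M$ and
$b^3-b(b+c)M+c^2(c-M)$ is zero. That is,
\begin{equation}\label{eq:M}
b(b+c)M=b^3+c^2(c-M)_+.
\end{equation}

\begin{lemma}[Two boxes]\label{lem:two}
There is a random sequence $\tau\in\{BBCC,CCBB,BCBC\}$ whose expected cost
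is $b+c+M$ against $BB$ and $BC$, and $b+c+M'$ against $CC$. If $M>c$, it
never equals $CCBB$.
\end{lemma}
\begin{proof}
Let $u=(b-M)/c\ge0$ and $v=(c-M)_+/b\ge0$. By~\eqref{eq:M}, $bu+cv=M$.
Therefore $(b+c)(u+v)=b+(c-M)_+\le b+c$, and we may choose the three
sequences with probabilities $u,v,1-u-v$. Their costs, less $b+c$, are
$(b-c,b,b)$ against $BB$, $(b,c,0)$ against $BC$, and $(c,c-b,c)$ against
$CC$. The averages are $b-cu=M$, $bu+cv=M$ and $c-bv=M'$. If $M>c$, then
$v=0$.
\end{proof}

\paragraph{The strategy.}
Define
\begin{equation}\label{eq:par}
t=\frac{(M-W)_+}{a},\qquad s=\frac{(M'-W)_+}{a},\qquad
p=\frac{a-bt}{a+b},\qquad q=\frac{a(1-t)+cs-W}{a+b}.
\end{equation}
Since $W>0$ and $M'\le M\le b$, we have $0\le s\le t<b/a\le1$. Put
$p'=p/(1-t)$ and $q'=q/(1-t)$; Section~\ref{sec:feasible} shows that both
lie in $[0,1]$. The Searcher draws $\tau$ and, independently, one of three
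plans.
\begin{description}[itemsep=2pt]
\item[Early, with probability $1-t$.] Open $A$. After a failure, follow
$\tau$. After a success, inspect the three boxes for the remaining ball in
the following random order. Put $A$ before $B$ with probability $p'$, and
after $B$ otherwise. Independently, put $C$ before both with probability
$q'$, and after both otherwise.
\item[Middle, with probability $t-s$.] Follow $\tau$ with $AA$ inserted
before its last letter.
\item[Late, with probability $s$.] Follow $\tau$ with $AA$ appended.
\end{description}
The middle plan is used only if $t>s$, which forces $M>c$. In that case
$M'=c$, and the sequence followed is $BBCAAC$ or $BCBAAC$.

\paragraph{Expected costs.}
The table gives the expected cost of each plan, less $T_1$.
\[
\begin{array}{lccccc}
\toprule
 & AA & AB & AC & BB,\ BC & CC\\
\midrule
\text{Early} & a-bp'-c(1-q') & ap'-c(1-q') & a-(a+b)q' & M & M'\\
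\text{Middle} & a & b & 0 & M-a & M'\\
\text{Late} & a & b & c & M-a & M'-a\\
\bottomrule
\end{array}
\]
To check the first three columns, note that the early plan costs
$2a+b(1-p')+cq'$ against $AA$, $a+b+ap'+cq'$ against $AB$, and
$a+c+(a+b)(1-q')$ against $AC$. Against these placements the other two plans
open every box. They repeat $A$ against $AA$ and $B$ against $AB$, and the
late plan also repeats $C$ against $AC$. The last two columns come from
Lemma~\ref{lem:two}: the Searcher pays for $\tau$, plus $a$ if she opens
$A$. She always opens it in the early plan, only against $CC$ in the middle
plan, and never in the late plan.

Averaging over the plans, the expected cost against $x$ is $T_1+D_x$, where
\begin{equation}\label{eq:D}
\begin{aligned}
D_{AA}&=a-bp-c(1-t-q), &\qquad D_{BB}&=M-at,\\
D_{AB}&=ap+bt-c(1-t-q), & D_{BC}&=M-at,\\
D_{AC}&=a(1-t)+cs-(a+b)q, & D_{CC}&=M'-as.
\end{aligned}
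\end{equation}
These formulas explain~\eqref{eq:par}. The choices of $t$ and $s$, of $p$,
and of $q$ give, respectively,
\begin{equation}\label{eq:design}
D_{BB},D_{BC},D_{CC}\le W,\qquad D_{AA}=D_{AB},\qquad D_{AC}=W.
\end{equation}
It remains to bound $D_{AA}$ and to check that $p'$ and $q'$ are
probabilities.

\section{Feasibility and optimality of the strategy}\label{sec:feasible}
Here we regard~\eqref{eq:D} as the definition of the numbers $D_x$. The
relations~\eqref{eq:design} are then algebraic consequences
of~\eqref{eq:par} and do not presuppose feasibility.

\begin{proposition}\label{prop:feasible}
For all $a\ge b\ge c>0$, we have $D_x\le W$ for every $x\in\HH$, and
$p,q\in[0,1-t]$.
\end{proposition}
\begin{proof}
Both $p$ and $q$ cancel from the weighted sum
\begin{equation}\label{eq:S}
S=aD_{AA}+bD_{AB}+cD_{AC}=a^2-bc+b(b+c)t+c^2s.
\end{equation}
We claim that $S\le T_1W$. If $M\le W$, then $t=s=0$ and
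$S=T_1W_1\le T_1W$. If $M>W$, then $at=M-W$ and
\[
as=(\min\{M,c\}-W)_+=(c-W)_+-(c-M)_+.
\]
Using~\eqref{eq:M} and then~\eqref{eq:W}, we obtain
\begin{align*}
aS&=a^3-abc+b(b+c)(M-W)+c^2(c-W)_+-c^2(c-M)_+\\
  &=a^3+b^3-abc+c^2(c-W)_+-b(b+c)W\\
  &\le\bigl(T_2-c^2-b(b+c)\bigr)W=aT_1W.
\end{align*}
This proves the claim. By~\eqref{eq:design}, $S=(a+b)D_{AA}+cW$, so
$D_{AA}\le W$. The other five bounds now follow from~\eqref{eq:design}.

Next, $p\ge0$ because $bt\le a$, and $1-t-p=(b-at)/(a+b)\ge0$. Also
$q\ge0$, because $at+W=\max\{M,W\}\le a$. Finally, since $p\le1-t$ and
$cs\le at$,
\[
0\le D_{AC}-D_{AA}=bp+c(1-t)+cs-at-T_1q\le T_1(1-t-q),
\]
which gives $q\le1-t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:feasible}, the strategy of Section~\ref{sec:upper}
is well defined and has expected cost at most $T_1+W=\max\{V_1,V_2,V_3\}$
against every placement. By Lemma~\ref{lem:lower}, each $h_n$ with maximal
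$V_n$ forces at least this cost against every strategy. By linearity, so
does each convex combination of these distributions. Hence the maximum is
the value, and all these strategies are optimal.
\end{proof}

\section{Discussion and conclusions}
The Hider's three regimes do not call for separate Searcher constructions.
They arise from the positive parts in the evaluation of the single
sum~\eqref{eq:S}. When $V_1$ is maximal, the bound $S\le T_1W=a^2-bc$ forces
$t=s=0$. Box $A$ is then always opened first, as in~\cite{kleiner}. In the
other regimes the same formulas say how often to postpone it.
Table~\ref{tab:examples} shows the parameters for the three examples
of~\cite{kleiner} and for $(2,2,1)$, where all three plans are used.

\begin{table}[!htb]
\centering
\caption{The value and the parameters of the strategy for four cost vectors.}
\label{tab:examples}
\begin{tabular}{@{}cccccccc@{}}
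\toprule
$(a,b,c)$ & Maximal candidate & Value & $M$ & $t$ & $s$ & $p$ & $q$\\
\midrule
$(5,1,1)$ & $V_1$ & $73/7$ & $2/3$ & $0$ & $0$ & $5/6$ & $11/42$\\
$(3,2,1)$ & $V_2$ & $173/24$ & $4/3$ & $1/24$ & $0$ & $7/12$ & $1/3$\\
$(2,2,1)$ & $V_3$ & $98/17$ & $4/3$ & $29/102$ & $2/17$ & $73/204$ & $10/51$\\
$(1,1,1)$ & $V_3$ & $10/3$ & $2/3$ & $1/3$ & $1/3$ & $1/3$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

The proof covers two balls and three boxes only. Since it adds the most
expensive box to a solution for the cheaper ones, one may ask whether the
step can be repeated to establish the product-form conjecture of~\cite{ll}
for two balls and more boxes. We leave this question open.

\end{document}
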